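# Accelerating Policy Iteration through Perturbed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple policy iteration, the simplex method of Markov decision processes (MDPs), improves a policy one action at a time. With $S$ states, $A$ actions per state and effective horizon $H=1/(1-\gamma)$, the best known guarantees are $\tilde O(SH)$ switches for an approximate solution and $\tilde O(S^2AH)$ for an exact one. We perturb the rewards once and keep the policy greedy while the perturbation shrinks to zero. Every switch improves the policy for the original rewards. For every MDP and every initial policy, we prove that the expected number of switches is $\tilde O(S\sqrt H)$ for an approximate solution, and at most the smaller of $O(SH\log A)$ and $\tilde O(S^{3/2}\sqrt{AH})$ for an exact one. The approximate bound is tight for our rule up to logarithms, whereas the rules of Dantzig and Howard can need $\Omega(SH)$ switches for the same task.

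## 1 Introduction

Planning in a discounted MDP is a basic computational task in reinforcement learning, and policy iteration is one of its standard solutions (Puterman, 1994). In its simplest form, the algorithm evaluates the current policy, selects one action with positive advantage, and switches to it. This is the simplex method on the linear program of the MDP, and the selection rule determines how many switches are made.

Ye (2011) proved that Dantzig's rule, which selects the largest advantage, is strongly polynomial for every fixed discount factor. His analysis shows that $O(SH\log(S/\epsilon))$ switches reduce the error by a factor $\epsilon$. Scherrer (2016) sharpened the bound for an exact solution to $O(S^2AH\log(eH))$. Howard's rule has a bound on iterations that is smaller by a factor $S$, but each of its iterations may change $S$ actions (Hansen et al., 2013; Scherrer, 2016).

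These guarantees are far from the length of the best improving path, which is at most $S$. The difficulty is to find a short path using only evaluations of the current policy. To our knowledge, every polynomial bound for such a rule on general MDPs is at least linear in $H$, and every such bound for an exact solution is at least quadratic in $S$. For first-order variants of value iteration, the linear dependence on $H$ cannot be avoided (Goyal and Grand-Clément, 2023). This leaves open whether policy improvement can be accelerated to $\sqrt H$, and whether it can finish in a number of switches linear in $S$ when the discount is fixed.

We answer both questions positively. We borrow a principle that Jia et al. (2022) use for exploration in neural bandits: add noise to the rewards, act greedily, and let the anti-concentration of the noise replace an explicit computation. Here the noise makes a deterministic greedy policy as stable, on average, as a softmax policy that is never computed. The resulting rule evaluates two reward vectors per switch instead of one. The table compares its bounds with earlier ones.

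| Rule | Switches to reduce the error by $\epsilon$ | Switches to an optimal policy |
|---|---|---|
| Dantzig | $O(SH\log(S/\epsilon))$ | $O(S^2AH\log(eH))$ |
| Howard (changed actions) | $O(SH\log(e/\epsilon))$ | $O(S^2AH\log(eH))$ |
| This paper (in expectation) | $O\big(S\sqrt{H\log A\,\log(eH\log A/\epsilon)}\big)$ | $\min\{O(SH\log A),\ \tilde O(S^{3/2}\sqrt{AH})\}$ |

The expectation is over the algorithm's own noise. The MDP is arbitrary, and the final policy is optimal for the unperturbed rewards.

## 2 Related Work

When the horizon is unrestricted, many versions of policy iteration need superpolynomially many steps (Melekopoglou and Condon, 1994; Fearnley, 2010; Friedmann et al., 2011). Some of these lower bounds survive random perturbation of the input (Christ and Yannakakis, 2023). On deterministic MDPs, Dantzig's rule is polynomial for every discount (Post and Ye, 2015), while Howard's rule is not (Zhong and Ye, 2026). Outside policy improvement, interior point methods depend only logarithmically on $H$ (Lee and Sidford, 2014), and Graur et al. (2026) obtain fast exact solvers from approximate ones. Our results concern the number of improving switches. We do not claim a better running time than these solvers.

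Reward perturbation was developed as an exploration method by Kveton et al. (2019) and analyzed for neural networks by Jia et al. (2022). They redraw the noise in every round, whereas we draw it once and shrink it. In MDPs, Li et al. (2020) perturb rewards to separate optimal actions from the others, and Loff and Skomra (2026) give a smoothed analysis of deterministic games with perturbed rewards.

Our rule is a randomized form of the parametric, or shadow vertex, simplex method (Gass and Saaty, 1955). Random auxiliary objectives were used for general linear programs by Kelner and Spielman (2006) and Dadush and Hähnle (2016). The closest analyses are those of Bach and Huiberts (2025) and Bach et al. (2025). They obtain square-root bounds for programs with perturbed constraints by balancing length against turning, and our Lemma 5 strikes a similar balance. Their bounds are superlinear in the dimension of the program, and we know of no application of them to MDPs.

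Our proof also uses three familiar ideas. Conditioning on most of the noise is standard in smoothed analysis (Beier and Vöcking, 2006). The link between Gumbel noise and softmax policies underlies dynamic discrete choice (Rust, 1987). Bounding disagreement under shared randomness by total variation is the idea of correlated sampling (Kleinberg and Tardos, 2002; Daliri et al., 2024). Lemma 3 extends that bound to noise whose weight depends on the policy.

## 3 Policy Iteration with Perturbed Rewards

We consider an MDP with $S$ states, at most $A\ge2$ actions per state, and discount $\gamma\in[0,1)$. Each action $a$ belongs to one state $s_a$, and has a reward $r_a\in\mathbb R$ and a row $P_a$ of transition probabilities. A policy $\pi$ chooses one action in each state. For any reward vector $f$, its value and the advantage of an action are

$$V^\pi_f=(I-\gamma P_\pi)^{-1}f_\pi,\qquad G^\pi_f(a)=f_a+\gamma P_aV^\pi_f-V^\pi_f(s_a).$$

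A policy is optimal for $f$ if it maximizes $V_f^\pi$ in every state. Let $V^*$ be the optimal value for $r$, and let $\mathrm{err}(\pi)=\|V^*-V_r^\pi\|_\infty$. Throughout, logarithms are natural, and

$$H=\frac1{1-\gamma},\qquad L=2\log A>1.$$

Given an initial policy $\pi_0$, we draw a penalty vector $\xi$. Actions of $\pi_0$ have $\xi_a=0$. Every other action independently receives

$$\xi_a=\log(AE_a),\qquad E_a\sim\mathrm{Exp}(1)\ \text{conditioned on}\ E_a\in[1/A,A].\tag{1}$$

Thus $\xi_a\in[0,L]$, and $-\xi_a$ is a shifted and truncated Gumbel variable. We call the following method policy iteration with perturbed rewards (PIPR).

> **Algorithm 1: PIPR**
>
> 1. **Input:** an MDP and any policy $\pi_0$.
> 2. **Initialization:** draw $\xi$ as in (1), and set $k=0$.
> 3. **While** some action has $G_r^{\pi_k}(a)>0$:
>    - Among these actions, choose $a$ minimizing $G_\xi^{\pi_k}(a)/G_r^{\pi_k}(a)$. Call the minimum $t_{k+1}$.
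>    - Obtain $\pi_{k+1}$ from $\pi_k$ by switching state $s_a$ to $a$, and increase $k$ by one.
> 4. **Output:** $\pi_k$.

Each switch has positive advantage for $r$, so the algorithm stops at an optimal policy. We will see that its policies are also optimal for the perturbed rewards $r-\xi/t$ as $t$ grows from $0$ to $\infty$. No schedule for $t$ has to be chosen.

Both evaluations use the same matrix $(I-\gamma P_\pi)^{-1}$, which changes by a rank-one update. A switch therefore costs $O(S^2A)$ arithmetic operations, as it does under Dantzig's rule. We assume exact real arithmetic and exact sampling.

## 4 Complexity Analysis

Let $N$ be the total number of switches. For $\epsilon\in(0,1)$, let $N_\epsilon$ be the first $k$ with $\mathrm{err}(\pi_k)\le\epsilon\,\mathrm{err}(\pi_0)$. This section states the main steps and combines them into bounds on both quantities. Standard facts are collected in Appendix A, and the lemmas are proved in Appendix B.

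The first lemma identifies the path that the algorithm follows. Put $t_0=0$ and $t_{N+1}=\infty$.

**Lemma 1.** *Almost surely, $0<t_1<\dots<t_N$, and the policy $\pi^t$ defined by $\pi^t=\pi_k$ for $t\in[t_k,t_{k+1})$ is optimal for the rewards $tr-\xi$. For all $t>0$,*

$$\mathrm{err}(\pi^t)\le\min\{\mathrm{err}(\pi_0),\ HL/t\}.$$

*Any fixed $t$ is a switching time with probability zero.*

We count the switches at one state at a time, conditioning on the noise at all other states. The value of a policy at that state is then a line in $t$ plus one noise variable, weighted by the discounted number of visits to the state. The next definition isolates this structure.

**Definition 2.** A *race* is a finite family of lines $\ell_i(t)=c_it+b_i$ with $b_i\in[-HL,0]$. Each line has a weight $w_i\in[1,H]$ and a label $a_i$, and there are at most $A$ distinct labels. Each label $a$ receives an independent variable $E_a\sim\mathrm{Exp}(1)$. The *winner* $W(t)$ is the label of a line that maximizes $\ell_i(t)-w_i\log E_{a_i}$. We write $c^+$ and $c^-$ for the largest and smallest slopes.

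For fixed $t$, the winner is almost surely unique. To describe its behavior, define

$$\psi_a(t,v)=\max_{i:\,a_i=a}\frac{\ell_i(t)-v}{w_i}.$$

This function is jointly convex, and as a function of $v$ it is a decreasing bijection of $\mathbb R$. For $z>0$, define $v_z(t)$ and the probability vector $p_z(t)$ by

$$\sum_a e^{\psi_a(t,v_z(t))}=z,\qquad p_{z,a}(t)=e^{\psi_a(t,v_z(t))}/z.$$

These act as a soft value and a softmax policy. The movement of the softmax policy controls how often the winner changes.

**Lemma 3.** *In every race, for all $t$ and $u$,*

$$\mathbb P\big(W(t)\ne W(u)\big)\le\int_0^\infty ze^{-z}\,\|p_z(t)-p_z(u)\|_1\,dz.$$

The next lemma is the central estimate. The softmax policy can bend only when the soft value bends, and the soft value has a single budget for bending over all scales of $t$. Primes denote right derivatives in $t$.

**Lemma 4.** *The function $v_z$ is convex, and $p_z$ is locally Lipschitz with right derivatives everywhere. For $t<u$,*

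$$\|p_z'(u)-p_z'(t)\|_1\le2\big(v_z'(u)-v_z'(t)\big).\tag{2}$$

*Moreover, $c^-\le v_z'\le c^+$, and*

$$\int_0^\infty\big(c^+-v_z'(t)\big)\,dt\le R_z:=\tfrac32HL+H|\log z|.\tag{3}$$

A curve that stays in the probability simplex and bends little cannot be long. To state this precisely, call an interval *$\delta$-short* if its endpoints satisfy $0<\alpha<\beta\le(1+\delta)\alpha$.

**Lemma 5.** *Every race has a function $\rho\ge0$ such that $\mathbb P(W(t)\ne W(u))\le\int_t^u\rho$ for $0\le t<u$, with the following properties.*

- *(a) $\int_0^\infty\rho\le5HL$.*
- *(b) $\int_T\rho\le2J+5\delta HL$ whenever $T$ is a union of $J$ $\delta$-short intervals with disjoint interiors.*
- *(c) $\rho\le2(c^+-c^-)$ everywhere.*

The algorithm differs from a race in two ways: its noise is truncated, and the initial actions have no noise. Each difference costs only a constant factor. Let $N(T)$ be the number of switching times in a set $T$.

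**Lemma 6.** *PIPR satisfies the following bounds.*

- *(a) $\mathbb EN\le100\,SHL$.*
- *(b) $\mathbb EN(T)\le S(40J+100\,\delta HL)$ for every fixed set $T$ as in Lemma 5(b).*
- *(c) Let $I\subset(0,\infty)$ be a fixed bounded interval and $D$ a constant. If almost surely $\mathrm{err}(\pi^t)\le D$ for all $t\in I$, then $\mathbb EN(I)\le40\,SD|I|$.*

We can now prove the main result.

**Theorem 7.** *For every MDP, every initial policy and every $\epsilon\in(0,1)$, PIPR satisfies*

$$\mathbb EN_\epsilon\le260\,S\sqrt{HL\log(eHL/\epsilon)}$$

*and*

$$\mathbb EN\le\min\Big\{100\,SHL,\ \ 260\,S\sqrt{SA\,HL\log(eH^2L)}\Big\}.$$

*Proof.* The bound $100\,SHL$ is Lemma 6(a). For the other two, we may assume that $\pi_0$ is not optimal. Call an interval *quiet* if it contains at most $40S$ switching times in expectation. The *logarithmic length* of an interval with endpoints $\alpha<\beta$ is $\log(\beta/\alpha)$.

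Suppose that a fixed set $T$ is covered by at most $q$ quiet intervals and at most $q$ further intervals. Suppose also that the latter have disjoint interiors and total logarithmic length at most $K$, where $K\ge q$. We claim that

$$\mathbb EN(T)\le260\,S\sqrt{HLK}.\tag{4}$$

If $K>HL$, this follows from Lemma 6(a). Otherwise put $\delta=\sqrt{K/(HL)}\le1$. Since $\log(1+\delta)\ge\delta/2$, the further intervals can be cut into $J\le q+2K/\delta$ intervals that are $\delta$-short. Lemma 6(b) gives

$$\mathbb EN(T)\le40Sq+S\big(40q+80K/\delta+100\,\delta HL\big)=80Sq+180\,S\sqrt{HLK}.$$

As $q\le K\le\sqrt{HLK}$, this proves (4).

*Approximate solution.* Let $D=\mathrm{err}(\pi_0)$ and $\tau=HL/(\epsilon D)$. By Lemma 1, $N_\epsilon\le N((0,\tau])$. The interval $(0,1/D]$ is quiet by Lemmas 1 and 6(c), and $[1/D,\tau]$ has logarithmic length $\log(HL/\epsilon)$. Apply (4) with $q=1$ and $K=\log(eHL/\epsilon)$.

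*Exact solution.* Let $\Delta_a=V^*(s_a)-r_a-\gamma P_aV^*\ge0$ be the gap of action $a$. By Appendix A, every policy satisfies

$$\max_s\Delta_{\pi(s)}\le\mathrm{err}(\pi)\le H\max_s\Delta_{\pi(s)}.\tag{5}$$

Let $d_1>\dots>d_q$ be the distinct positive gaps, so $q\le SA$. Put $\tau_0=0$ and $\tau_i=HL/d_i$. For $i\ge1$ and $t>\tau_i$, Lemma 1 and (5) show that $\pi^t$ uses only gaps smaller than $d_i$. In particular, $\pi^t$ is optimal for $r$ when $t>\tau_q$, so there is no switching time after $\tau_q$.

It also follows from (5) that $\mathrm{err}(\pi^t)\le Hd_i$ on $(\tau_{i-1},\tau_i]$. By Lemma 6(c), the part of this interval with $t\le1/(Hd_i)$ is quiet. The remaining part lies in $[1/(Hd_i),\,HL/d_i]$, so its logarithmic length is at most $\log(H^2L)$. Apply (4) with $K=q\log(eH^2L)$. ∎

Any rule needs $S$ switches when every initial action has a positive gap. For a fixed discount, the bound $O(S\log A)$ is therefore optimal up to the factor $\log A$.

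## 5 Comparison on Hard Instances

A smaller upper bound could reflect only a sharper analysis. We rule this out with explicit instances, which are described and analyzed in Appendix C. For Howard's rule, each changed action counts as one switch.

### 5.1 The classical rules

**Proposition 8.** *Let $S\ge H\ge256$ and $A=2$. For each of the rules of Dantzig and Howard, there are an MDP and an initial policy on which the rule needs at least $SH/32$ switches to reduce the error to one eighth of its initial value.*

In these instances, many states reconsider the same choice after each small improvement elsewhere. By Theorem 7, PIPR reaches the same accuracy in $O(S\sqrt{H\log H})$ expected switches.

### 5.2 Tightness for PIPR

**Proposition 9.** *Let $H\ge256$, $S\ge2\log_2H$ and $A=2$. There are an MDP and an initial policy on which PIPR has $\mathbb EN_{1/8}\ge S\sqrt H/150$.*

The construction alternates maximizing and averaging states, as in Melekopoglou and Condon (1994), to produce an iterated tent map of the kind used by Telgarsky (2016). Each layer doubles the number of oscillations and divides their amplitude by about four. Starting from amplitude of order $H$, order $\sqrt H$ oscillations remain larger than the noise.

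## 6 Conclusion

Following a shrinking reward perturbation gives a rule for policy iteration that needs $\tilde O(S\sqrt H)$ switches for an approximate solution and $O(SH\log A)$ for an exact one. It starts from any policy, improves at every step, and has the same order of cost per step as Dantzig's rule.

Our lower bound of $S\sqrt H$ applies to this rule only, and noise that adapts to the visitation frequencies might do better. We have not shown that the exact bounds are tight in all parameters. Turn-based stochastic games would need a different argument, because their values are not convex in the rewards.

## Appendix A. Background for the Analysis

The matrix $M^\pi=(I-\gamma P_\pi)^{-1}=\sum_{j\ge0}\gamma^jP_\pi^j$ is nonnegative. Its rows sum to $H$, and its diagonal entries lie in $[1,H]$. For any two policies and any rewards $f$, the definitions give

$$V_f^{\tilde\pi}-V_f^\pi=M^{\tilde\pi}\big(G_f^\pi(\tilde\pi(s))\big)_s.\tag{6}$$

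Actions of $\pi$ have zero advantage under $\pi$. We use three consequences of (6).

1. Switching to $a$ changes the value vector by $G_f^\pi(a)$ times a nonnegative, nonzero vector.
2. A policy is optimal for $f$ if and only if all its advantages are nonpositive.
3. Taking the reference policy in (6) to be optimal gives $V^*-V_r^\pi=M^\pi(\Delta_{\pi(s)})_s$, which implies (5).

## Appendix B. Proofs of the Lemmas in Section 4

### B.1 Proof of Lemma 1

Fix a policy $\pi$. Consider the linear map $\xi\mapsto(G_\xi^\pi(a))_{a\notin\pi}$ on vectors that vanish on $\pi_0$. If the image of $\xi$ is zero, then (6) gives $V_\xi^\pi=V_\xi^{\pi_0}=0$, and hence $\xi_a=G_\xi^\pi(a)=0$ for every $a$. The map is thus injective between spaces of equal dimension, so the random vector $(G_\xi^\pi(a))_{a\notin\pi}$ has a density.

There are finitely many policies. Almost surely, for each of them, the ratios $G_\xi^\pi(a)/G_r^\pi(a)$ over actions with $G_r^\pi(a)\ne0$ are distinct. Each ratio equals a prescribed number with probability zero, which proves the last claim of the lemma.

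We now argue by induction. The policy $\pi_0$ is optimal for $-\xi$, since $G_\xi^{\pi_0}(a)=\xi_a\ge0$. Suppose that $\pi_k$ is optimal for $t_kr-\xi$. Its advantages for $tr-\xi$ are

$$tG_r^{\pi_k}(a)-G_\xi^{\pi_k}(a),$$

and they are nonpositive at $t=t_k$. Those with $G_r^{\pi_k}(a)\le0$ stay nonpositive as $t$ grows. The others stay nonpositive up to $t_{k+1}$, and $t_{k+1}\ge t_k$. So $\pi_k$ is optimal from $t_k$ to $t_{k+1}$. If a switch occurs, the chosen action has zero advantage at $t_{k+1}$, so $\pi_{k+1}$ is also optimal there.

Next we show that the times increase strictly. We have $t_1>0$ because almost surely $\xi_a>0$ outside $\pi_0$. For $k\ge1$, let $b$ be the action removed by the $k$th switch. Switching back to $b$ would lower the value for $r$ and preserve the value for $t_kr-\xi$. Hence $G_r^{\pi_k}(b)<0$, and the ratio of $b$ under $\pi_k$ equals $t_k$. The next action chosen is not $b$, and the ratios are distinct, so $t_{k+1}>t_k$.

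Finally, every switch is improving, so $\mathrm{err}(\pi^t)\le\mathrm{err}(\pi_0)$. If $\pi^*$ is optimal for $r$, then

$$tV_r^{\pi^t}-V_\xi^{\pi^t}\ge tV^*-V_\xi^{\pi^*}.$$

All values for $\xi$ lie in $[0,HL]$, so $\mathrm{err}(\pi^t)\le HL/t$. ∎

### B.2 Proof of Lemma 3

Put $x_a(z)=zp_{z,a}(t)$. Each $x_a$ is a continuous increasing bijection of $(0,\infty)$, and $\sum_ax_a(z)=z$. Let $Z_a=x_a^{-1}(E_a)$.

The best score among the lines with label $a$ is the unique $v$ with $e^{\psi_a(t,v)}=E_a$, which is $v_{Z_a}(t)$. Since $v_z(t)$ decreases in $z$, the winner $W(t)$ is the label with the smallest $Z_a$. The variable $Z=\min_aZ_a$ satisfies

$$\mathbb P(Z>z)=\prod_ae^{-x_a(z)}=e^{-z}.$$

Define $\tilde x$ and $\tilde Z$ in the same way at time $u$, with the same variables $E_a$.

Condition on $W(t)=a$ and on $E_a$, which determines $Z$. The only restriction on the other variables is $E_b>x_b(Z)$. By memorylessness, the differences $E_b-x_b(Z)$ for $b\ne a$ are independent $\mathrm{Exp}(1)$ variables.

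If $W(u)=b\ne a$ and $\tilde Z\le Z$, then $E_b=\tilde x_b(\tilde Z)\le\tilde x_b(Z)$. The conditional probability that some $b\ne a$ satisfies $E_b\le\tilde x_b(Z)$ is at most

$$\sum_b\big(\tilde x_b(Z)-x_b(Z)\big)_+=\tfrac12\|\tilde x(Z)-x(Z)\|_1,$$

where the equality holds because both vectors sum to $Z$. Averaging over $Z$ gives

$$\mathbb P\big(W(t)\ne W(u),\ \tilde Z\le Z\big)\le\tfrac12\int_0^\infty ze^{-z}\|p_z(t)-p_z(u)\|_1\,dz.$$

The case $Z\le\tilde Z$ is symmetric, and adding the two bounds proves the lemma. ∎

### B.3 Proof of Lemma 4

Fix $z$ and omit it from the subscripts. The functions $F_a=e^{\psi_a}/z$ are jointly convex. The convex set $\{(t,v):\sum_aF_a(t,v)\le1\}$ is the epigraph of $v(\cdot)$. So $v$ is convex on $\mathbb R$, and both $v$ and $p$ are continuous.

For $h>0$, write $\Delta_h^2f(t)=f(t+h)-2f(t)+f(t-h)$, and put $\eta=\frac12\Delta_h^2v(t)\ge0$. All weights are at least one, so $\psi_a(t,v+\eta)\ge\psi_a(t,v)-\eta$. Together with the convexity of $F_a$, this gives

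$$\frac{p_a(t+h)+p_a(t-h)}2\ge F_a\big(t,v(t)+\eta\big)\ge e^{-\eta}p_a(t)\ge(1-\eta)p_a(t).$$

Thus $\Delta_h^2p_a(t)\ge-p_a(t)\Delta_h^2v(t)$, and the negative parts of $\Delta_h^2p(t)$ sum to at most $\Delta_h^2v(t)$. The coordinates of $\Delta_h^2p(t)$ sum to zero, so

$$\|\Delta_h^2p(t)\|_1\le2\Delta_h^2v(t).$$

For every vector $\theta$ with $\|\theta\|_\infty\le1$, the function $2v-\langle\theta,p\rangle$ is therefore midpoint convex. Being continuous, it is convex. In particular, each $p_a$ is a difference of convex functions, so it is locally Lipschitz and has right derivatives. Monotonicity of the derivative of $2v-\langle\theta,p\rangle$, for all such $\theta$, gives (2).

It remains to bound $v$. Let $t\ge0$. Every label has $\psi_a(t,v(t))\le\log z$. Applying this to a line of slope $c^+$ gives

$$v(t)\ge c^+t-HL-H\max\{\log z,0\}.$$

Some label has $\psi_a(t,v(t))\ge\log(z/A)$, which gives

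$$v(t)\le c^+t+H\log A+H\max\{-\log z,0\}.$$

So on $[0,\infty)$ the convex function $v(t)-c^+t$ stays in an interval of length $R_z$. It must be nonincreasing, which proves $v'\le c^+$ and (3).

Finally, $\psi_a(t,y+c^-t)$ is nondecreasing in $t$ for every fixed $y$. Hence $v(t)-c^-t$ is nondecreasing, and $v'\ge c^-$. ∎

### B.4 Proof of Lemma 5

Define $\rho(t)=\int_0^\infty ze^{-z}\|p_z'(t)\|_1\,dz$. Lemma 3 and Tonelli's theorem give $\mathbb P(W(t)\ne W(u))\le\int_t^u\rho$.

The function $ze^{-z}$ is a probability density. Since $(\log z)^2\le(z-1)^2/z$, the mean of $(\log z)^2$ under this density is at most $\int_0^\infty(z-1)^2e^{-z}dz=1$. Therefore

$$\int_0^\infty ze^{-z}R_z\,dz\le\tfrac32HL+H\le\tfrac52HL.\tag{7}$$

Fix $z$ and omit it from $p_z$ and $v_z$. For $t\in[\alpha,\beta]$,

$$(\beta-\alpha)p'(t)=p(\beta)-p(\alpha)+\int_\alpha^\beta\big(p'(t)-p'(u)\big)\,du.$$

Probability vectors are at $\ell_1$ distance at most 2, so (2) yields

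$$\|p'(t)\|_1\le\frac2{\beta-\alpha}+2\big(v'(\beta)-v'(\alpha)\big).\tag{8}$$

Take $\alpha=t$ and let $\beta\to\infty$. This gives $\|p'(t)\|_1\le2(c^+-v'(t))$. Part (c) follows because $v'\ge c^-$, and part (a) follows from (3) and (7).

For part (b), let the intervals have endpoints $\alpha_j<\beta_j$. Integrating (8) over each of them gives

$$\int_T\|p'\|_1\le2J+2\delta\sum_j\alpha_j\big(v'(\beta_j)-v'(\alpha_j)\big).$$

The intervals have disjoint interiors and $v'$ is nondecreasing, so

$$\sum_j\alpha_j\big(v'(\beta_j)-v'(\alpha_j)\big)=\int_0^\infty\sum_{j:\,\alpha_j>u}\big(v'(\beta_j)-v'(\alpha_j)\big)\,du\le\int_0^\infty\big(c^+-v'(u)\big)\,du\le R_z.$$

Averaging over $z$ and applying (7) proves part (b). ∎

### B.5 Proof of Lemma 6

For parts (a) and (b), let $\Pi$ be the set of all policies. For part (c), let $\Pi=\{\pi:\mathrm{err}(\pi)\le D\}$. In each case $\Pi$ does not depend on the noise, and it contains $\pi^t$ at the times under consideration.

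Fix a state $s$ and condition on the noise at all other states. Let $a_0=\pi_0(s)$ and $\Pi_a=\{\pi\in\Pi:\pi(s)=a\}$. Let $B$ be the set of actions $a\ne a_0$ at $s$ with $\Pi_a\ne\emptyset$. If $B$ is empty, there is nothing to count at $s$.

**Step 1: policies as lines.** For $\pi\in\Pi$, put $w_\pi=M^\pi_{ss}\in[1,H]$ and

$$\ell_\pi(t)=tV_r^\pi(s)-\sum_{x\ne s}M^\pi_{sx}\,\xi_{\pi(x)}-\mathbf 1\{\pi(s)\ne a_0\}\,w_\pi\log A.$$

The intercepts lie in $[-HL,0]$, and the lines do not depend on the noise at $s$. In part (c), the slopes lie in an interval of length $D$. By (1),

$$V^\pi_{tr-\xi}(s)=\begin{cases}\ell_\pi(t),&\pi\in\Pi_{a_0},\\ \ell_\pi(t)-w_\pi\log E_a,&\pi\in\Pi_a,\ a\in B.\end{cases}\tag{9}$$

Let $\hat a(t)$ be the action at $s$ of a policy maximizing (9) over $\Pi$. For fixed $t$ it is almost surely unique, because the best scores of different actions are independent and at most one of them has an atom. By Lemma 1, $\pi^t(s)=\hat a(t)$ almost surely at each time under consideration.

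**Step 2: removing the truncation.** Let $\mathbb P_0$ be the law under which $(E_a)_{a\in B}$ are independent untruncated exponentials. Since $|B|\le A-1$, they all lie in $[1/A,A]$ with $\mathbb P_0$-probability

$$\big(e^{-1/A}-e^{-A}\big)^{|B|}\ge e^{-1}\big(1-(A-1)e^{1/2-A}\big)\ge e^{-1}\big(1-e^{-3/2}\big)>\tfrac14.$$

Hence $\mathbb P\le4\mathbb P_0$ on events determined by these variables.

**Step 3: changes within $B$.** The lines $\ell_\pi$ with $\pi(s)\in B$, with weights $w_\pi$ and labels $\pi(s)$, form a race under $\mathbb P_0$. Let $\rho_1$ be its function from Lemma 5, and fix $t<u$. If $\hat a(t)$ and $\hat a(u)$ are different elements of $B$, then the winner of this race differs at $t$ and $u$. This has $\mathbb P_0$-probability at most $\int_t^u\rho_1$.

**Step 4: changes involving $a_0$.** If $\Pi_{a_0}$ is empty, set $\rho_2=0$. Otherwise define, for $a\in B$,

$$m(t)=\max_{\sigma\in\Pi_{a_0}}\ell_\sigma(t),\qquad y_a(t)=\exp\Big(\max_{\pi\in\Pi_a}\frac{\ell_\pi(t)-m(t)}{w_\pi}\Big).$$

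Up to a null event, $\hat a(t)=a_0$ exactly when $E>y(t)$ in every coordinate.

Let $f(\kappa)$ be the $\mathbb P_0$-probability that exactly one of the events $\{E>\kappa y(t)\}$ and $\{E>\kappa y(u)\}$ occurs. We need to bound $f(1)$. The function $f(\kappa)$ is the sum of

$$e^{-\kappa\|y(t)\|_1}\Big(1-e^{-\kappa\|(y(u)-y(t))_+\|_1}\Big)$$

and the same expression with $t$ and $u$ exchanged. The first factor decreases in $\kappa$. The second is concave in $\kappa$ and vanishes at zero. Therefore $f(\kappa)\ge\kappa f(1)$ for $\kappa\in[0,1]$.

Now form a second race in which all weights equal one. The label $a_0$ has the lines $\ell_\sigma$ for $\sigma\in\Pi_{a_0}$, and a new exponential variable $E_0$. A label $a\in B$ has the lines

$$\frac1{w_\pi}\ell_\pi+\Big(1-\frac1{w_\pi}\Big)\ell_\sigma,\qquad\pi\in\Pi_a,\ \sigma\in\Pi_{a_0}.$$

These are convex combinations, so the bounds on slopes and intercepts are preserved. Their maximum is $m(t)+\log y_a(t)$. Hence $a_0$ wins the second race at time $t$ exactly when $E>E_0\,y(t)$. If $\rho_2$ is the function of this race from Lemma 5, then

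$$\int_t^u\rho_2\ge\int_0^\infty e^{-\kappa}f(\kappa)\,d\kappa\ge f(1)\int_0^1\kappa e^{-\kappa}\,d\kappa=\Big(1-\frac2e\Big)f(1)\ge\frac{f(1)}4.$$

**Step 5: counting switches.** Steps 2 to 4 give

$$\mathbb P\big(\pi^t(s)\ne\pi^u(s)\big)\le\int_t^u(4\rho_1+16\rho_2).$$

Take a fixed bounded interval and a sequence of finite grids inside it that become dense. The switching times are finite in number, distinct, and almost surely not endpoints of the interval. On a sufficiently fine grid, every switch at $s$ therefore appears as a difference between consecutive grid points. By Fatou's lemma, the expected number of switches at $s$ in the interval is at most the integral of $4\rho_1+16\rho_2$ over it. Monotone convergence extends this to $(0,\infty)$.

Each bound of Lemma 5 thus holds for the switches at $s$ with an extra factor of 20. Averaging over the conditioned noise and summing over the $S$ states proves all three parts. ∎

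## Appendix C. Proofs of the Propositions in Section 5

### C.1 Proof of Proposition 8

Let $k=\lfloor H/16\rfloor$. Both instances have an absorbing state with reward zero, $2k$ *sources* numbered $1,\dots,2k$, and $S-2k-1$ *observers*. Each observer has two actions. The initial action earns $\gamma C/(2k)$ and moves to a uniformly random even source, where $C$ is specified below. The other earns zero and moves to a uniformly random odd source.

Suppose that the first $i$ sources have values $C\mu_1,\dots,C\mu_i$, and that the others have value zero. The value of an observer's odd action minus that of its even action is then

$$\frac{\gamma C}{k}\Big(\sum_{j\le i}(-1)^{j+1}\mu_j-\frac12\Big).\tag{10}$$

In both instances, $\mu_j$ is decreasing, $\mu_{2k}\ge7/8$, and $\mu_1-\mu_{2k}\le1/4$. The alternating sum is then at most $1/4$ for even $i$ and at least $7/8$ for odd $i$. So (10) alternates in sign, and its absolute value is at least $\gamma C/(4k)$.

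*Dantzig's rule.* Choose $5/4\ge\mu_1>\dots>\mu_{2k}\ge1$ and $C=H$. Source $j$ has two self-loops, with rewards $0$ (initial) and $\mu_j$. At an unswitched source the advantage is $\mu_j\le5/4$. At an observer holding its worse action the advantage is at least $\gamma H/(4k)\ge2$.

The rule therefore switches the sources in order, and switches every observer between consecutive sources. The initial error is at most $5H/4$, and the error is at least $H$ until the last source is switched.

*Howard's rule.* This rule switches, in each iteration, every state that has a positive advantage. Let $C=1$. The initial action of every source earns zero and moves to the absorbing state. The other action of source 1 earns one and moves to the absorbing state. The other action of source $j>1$ earns zero and moves to source $j-1$.

Source $j$ is switched in iteration $j$, and then has value $\mu_j=\gamma^{j-1}\ge1-2k/H\ge7/8$. By (10), every observer is switched in each of the iterations $2,\dots,2k$. The initial error is 1, and the error is at least $7/8$ until iteration $2k$ is completed.

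In both cases, the number of switches needed is at least $(2k-1)(S-2k-1)\ge(H/16)(S/2)=SH/32$. ∎

### C.2 Proof of Proposition 9

Let $k=\lfloor\log_4(H/64)\rfloor\ge1$ and $h_i=(H/2)(\gamma/4)^i$. Since $\gamma^k\ge1-k/H\ge1/2$, we have $h_k\ge16$. The MDP has the following states.

- State $u_0$ has two self-loops, with rewards $0$ (initial) and $1$.
- State $v_0$ has one self-loop, with reward $1/2$.
- For $1\le i\le k$, state $u_i$ has two actions with reward zero. They move to $v_{i-1}$ (initial) and to $u_{i-1}$.
- For $1\le i\le k$, state $v_i$ has one action with reward $h_i$. It moves to $u_{i-1}$ or $v_{i-1}$ with equal probability.
- The remaining $S-2k-2\ge S/2$ states are observers. Each has two actions with reward zero, which move to $v_k$ (initial) and to $u_k$.

Let $\xi_0$ be the penalty on the second action of $u_0$. The event $\xi_0\ge L/2$ has probability

$$\frac{e^{-1}-e^{-2}}{e^{-1/2}-e^{-2}}>0.49.$$

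Assume that it occurs, and consider $t\in[\xi_0,2\xi_0]$. In the rewards $r-\xi/t$, every penalty is then at most 2.

Let $D_i(t)$ be the optimal value of $u_i$ minus that of $v_i$ under these rewards. Then

$$D_0=\frac H2-\frac{H\xi_0}t,\qquad D_i=\frac\gamma2|D_{i-1}|-h_i-e_i,\quad\text{where } e_i\in[0,2].$$

Put $x_0=D_0/h_0$ and $x_i=2|x_{i-1}|-1$. The sequence $h_ix_i$ satisfies the same recursion as $D_i$ with $e_i=0$. By induction, $|D_i-h_ix_i|\le4$.

As $t$ runs from $\xi_0$ to $2\xi_0$, $x_0$ runs from $-1$ to $0$. Hence $x_k$ takes the values $+1$ and $-1$ alternately at $2^{k-1}+1$ successive times. When $x_k=1$, we have $\gamma D_k\ge12\gamma>2$, so the only optimal action of each observer moves to $u_k$. When $x_k=-1$, we have $D_k<0$, so its only optimal action moves to $v_k$. By Lemma 1, each observer is switched at least $2^{k-1}\ge\sqrt H/32$ times by time $2\xi_0$.

At that time $D_0=0$, so $u_1$ uses its initial action, because the other one has a positive penalty. Its error for the true rewards is $\gamma H/2>H/4$. On the other hand, all rewards are nonnegative, so

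$$\mathrm{err}(\pi_0)\le\max_sV^*(s)\le H+\sum_{i\ge1}h_i\le2H.$$

The error has thus not yet fallen to one eighth of its initial value. It follows that

$$\mathbb EN_{1/8}\ge0.49\cdot\frac S2\cdot\frac{\sqrt H}{32}\ge\frac{S\sqrt H}{150}.\qquad∎$$
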